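# Duality for the Risk of Income Streams in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theorem of Pflug and Ruszczyński for the risk of an income stream is extended from finitely many periods to a bounded time interval. Prices may be random (bounded, and left-continuous with right limits), and consumption may be committed on the basis of any subfiltration.

If the shortfall price exceeds the value of consumption by a fixed margin, there is no duality gap for any optional cumulative income that is integrable against the discounting measure. No path regularity is needed, and an optimal plan exists whenever the value is finite. For càdlàg incomes with integrable supremum, duality holds without a margin, and the dual is attained once multipliers may also charge left limits. If both the margin and path regularity are dropped, a gap can occur.

For deterministic prices with a margin and commitments without delay, we compute the risk of càdlàg incomes explicitly. We also find the best bound for a martingale income in terms of its terminal distribution. If discounting has a continuous component, the condition on the terminal loss that guarantees finite risk is exactly $L\log L/\log\log L$. With any positive delay it becomes $L\log L$.

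## 1 Motivation

Two income streams with the same distribution can differ in risk, because one may be foreseen earlier than the other. Pflug and Ruszczyński [17] measure this through a planning problem. Consumption is committed one period ahead, surpluses are carried forward, and shortfalls are penalized. Their main result [17, Theorems 1 and 2] gives optimality conditions and shows that the optimal value equals a minimum over supermartingale price systems. It assumes finitely many periods and deterministic prices.

For finitely many periods the theory has since been developed much further. Eichhorn and Römisch [8] treat general polyhedral risk measures. Pflug and Römisch [16] relate the construction to conditional values-at-risk. Pennanen and Perkkiö [14] give a duality theory for general convex multistage programs.

Losses such as defaults and insurance claims, however, do not arrive on a fixed grid, and commitments are often made with a lead time. In continuous time the surplus must be nonnegative at uncountably many dates, and no single reference measure detects all violations. The relevant multipliers may live on random times, such as the jump times of the income. The argument of [17], which works in a finite product of $L^1$ spaces, is then unavailable.

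Continuous-time duality is known for singular control with concave utilities (Bank and Kauppila [1]) and for integral functionals of regular or càdlàg processes [13, 15]. In our problem the commitments have no path regularity and are predictable for a second filtration, and the income may be merely optional. The model for a duality theorem without regularity is Kellerer's theorem on marginal problems [11], which is one of our tools. To our knowledge the theorems below are new. Theorem 2 contains Theorems 1 and 2 of [17], and the bound in Theorem 4 appears to be new in discrete time as well.

Section 2 recalls the discrete model, and section 3 proves the two duality theorems. Section 4 solves the problem for deterministic prices and no delay. Section 5 compares the measure with the distribution of terminal wealth. Section 6 gives examples, several of which show the role of our assumptions.

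## 2 The discrete-time case

Let $I_1,\dots,I_T$ be integrable adapted incomes. Let $c_1\ge\dots\ge c_T\ge d\ge0$ and $q_t\ge c_t$. In [17], the utility $\mathcal U$ is the supremum of

$$
\mathbb E\Big[\sum_{t=1}^T(c_ta_t-q_tm_t)+dK_T\Big],\qquad K_t=K_{t-1}+I_t-a_t+m_t\ge0,\quad K_0=0, \tag{1}
$$

over integrable $\mathcal F_{t-1}$-measurable commitments $a_t$ and integrable adapted shortfalls $m_t\ge0$.

Write $X,A,M$ for the partial sums of $I,a,m$, so that $K=X-A+M$. Replacing $(c,q,d)$ by $(c-d,q-d,0)$ changes (1) only by the constant $d\,\mathbb EX_T$. We therefore take $d=0$ throughout. The duality theorem of [17] states that $\mathcal U$ is the minimum of $\mathbb E\sum\lambda_tI_t$ over adapted $\lambda$ with

$$
\mathbb E(\lambda_t|\mathcal F_{t-1})=c_t,\qquad \mathbb E(\lambda_{t+1}|\mathcal F_t)\le\lambda_t\le q_t,\qquad \lambda_{T+1}=0. \tag{2}
$$

Put $h_t=c_t-c_{t+1}$, with $c_{T+1}=0$, and $\mu_t=\lambda_t-\mathbb E(\lambda_{t+1}|\mathcal F_t)$. Summation by parts gives

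$$
\sum c_ta_t=\sum h_tA_t,\qquad \mathbb E\sum\lambda_tI_t=\mathbb E\sum\mu_tX_t .
$$

The right sides involve no increments of $A$ or $X$, and these are the expressions we shall generalize.

We write $x^-=\max(-x,0)$ and

$$
\mathrm{CV@R}_\beta(Y)=\sup_a\{a-\beta^{-1}\mathbb E(Y-a)^-\}.
$$

The constraints (2) separate over time. This yields the known formula (cf. [16])

$$
\mathcal U=\sum_{t:\,h_t>0}h_t\,\mathbb E\big[\mathrm{CV@R}_{\beta_t}(X_t|\mathcal F_{t-1})\big],\qquad \beta_t=\frac{h_t}{q_t-c_{t+1}}. \tag{3}
$$

## 3 Risk of income streams in continuous time

Fix $T<\infty$ and filtrations $\mathbb G=(\mathcal G_t)$ and $\mathbb F=(\mathcal F_t)$ satisfying the usual conditions, with $\mathcal G_t\subseteq\mathcal F_t$. Commitments are based on $\mathbb G$. A delay $\Delta$, for instance, corresponds to $\mathcal G_t=\mathcal F_{(t-\Delta)^+}$. On $\Omega\times(0,T]$, let $\mathcal O$ be the $\mathbb F$-optional $\sigma$-algebra and let $\mathcal P\subseteq\mathcal O$ be the $\mathbb G$-predictable one.

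Unqualified terms refer to $\mathbb F$, and relations between processes hold up to evanescent sets. Stopping times in constraints take values in $(0,T]\cup\{\infty\}$. A time beyond $T$ is read as $\infty$, where all processes vanish.

By a *random measure* we mean $\mu=d\Lambda$, where $\Lambda$ is adapted, right-continuous and nondecreasing, with $\Lambda_0=0$ and $\mathbb E\Lambda_T<\infty$. We write

$$
\langle\mu,Z\rangle=\mathbb E\int_{(0,T]}Z\,d\mu .
$$

This identifies random measures with the finite measures on $\mathcal O$ that vanish on evanescent sets [7, Ch. VI].

The prices $c$ and $q$ are bounded, adapted, and left-continuous with right limits (also at $0$). We always assume that

$$
c\text{ is nonincreasing},\qquad 0\le c\le q. \tag{4}
$$

Let $p=q-c$, and let $\|q\|$ be a constant bound for $q$. The *discounting measure* $H$ is the random measure with $H[t,T]=c_t$. We say that the prices have a *margin* if

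$$
p\ge\delta\quad\text{for some constant }\delta>0. \tag{5}
$$

Cumulative shortfalls belong to the set $\mathcal I$ of optional, nonnegative, nondecreasing processes $M$ with $\mathbb EM_T<\infty$. We set $M_0=0$ and allow jumps from either side. Each level set $L_u=\{t:M_t>u\}$ is empty, or of the form $[s,T]$, or of the form $(s,T]$. For $f$ left-continuous with right limits, define $f(L_u)$ as $0$, $f_s$ or $f_{s+}$ in these three cases, and put

$$
\int f\,dM=\int_0^\infty f(L_u)\,du .
$$

For $f=\sum f_i1_{(t_{i-1},t_i]}$ this equals $\sum f_i(M_{t_i}-M_{t_{i-1}})$. Every admissible $f$ is a uniform limit of such step functions. Hence the integral is additive and positively homogeneous in $M$, and continuous under pointwise convergence of $M$. Since $c(L_u)=H(L_u)$, we also have $\int c\,dM=\int M\,dH$.

A *plan* is a pair $(A,M)$ in which $M\in\mathcal I$ and $A$ is $\mathcal P$-measurable, takes values in $[-\infty,\infty)$, and satisfies $\langle H,|A|\rangle<\infty$. Its value is

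$$
J(A,M)=\langle H,A\rangle-\mathbb E\int q\,dM .
$$

An *income* is a real optional process $X$ with $\langle H,|X|\rangle<\infty$, representing cumulative receipts. A plan is *feasible for $X$* if $K=X-A+M\ge0$. Utility and risk are defined by

$$
\mathcal U(X)=\sup\{J(A,M):(A,M)\text{ is feasible for }X\},\qquad \mathcal R(X)=\langle H,X\rangle-\mathcal U(X),
$$

with $\sup\emptyset=-\infty$. Every plan and every income satisfy

$$
\langle H,X\rangle-J(A,M)=\langle H,X-A+M\rangle+\mathbb E\int p\,dM . \tag{6}
$$

In particular, $\mathcal R\ge0$.

As in [17], commitments are unrestricted in sign. The value $A=-\infty$ can occur only on an $H$-null set. It does not affect $\mathcal U(X)$ if $\mathbb E\sup_tX_t^-<\infty$. Indeed, a feasible plan can be replaced by the feasible plan

$$
\Big(A\vee(-n),\ M+\sup_{s\le\cdot}(X_s+n)^-\Big), \tag{7}
$$

at a loss of at most $\|q\|\,\mathbb E(\sup_tX_t^--n)^+$.

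Let $\mathcal M$ be the set of random measures $\mu$ such that

$$
\mu=H\quad\text{on }\mathcal P, \tag{8}
$$

$$
\mathbb E\,\mu[\tau,T]\le\mathbb Eq_\tau\quad\text{for all stopping times }\tau . \tag{9}
$$

It contains $H$. The optional projection $\lambda_t$ of $\mu[t,T]$ is a nonnegative supermartingale, and (9) says that $\lambda\le q$. Thus (8)–(9) is the counterpart of (2).

**Lemma 1** *Let $\mu\in\mathcal M$. Then $\langle\mu,M\rangle\le\mathbb E\int q\,dM$ for all $M\in\mathcal I$. If $(A,M)$ is feasible for $X$, then $\langle\mu,X^-\rangle<\infty$ and $J(A,M)\le\langle\mu,X\rangle$.*

**Proof.** Fix $u$, and let $\tau=\inf L_u$ and $B=\{\tau\in L_u\}\in\mathcal F_\tau$. Apply (9) to the restriction of $\tau$ to $B$ and to the restriction of $\tau+1/n$ to $B^c$. Adding and letting $n\to\infty$ gives $\mathbb E\mu(L_u)\le\mathbb Eq(L_u)$. Integration in $u$ proves the first assertion. The second follows from $X\ge A-M$ and (8). ∎

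For the reverse inequality we shall first impose $K\ge0$ only almost everywhere with respect to an auxiliary measure. The next two lemmas will remove that measure.

Write $M^n\to M$ if, almost surely, $M^n_t\to M_t$ for every $t$. *Forward convex combinations* of a sequence $(x_n)$ are points $y_n\in\operatorname{conv}(x_n,x_{n+1},\dots)$. Part (a) below follows the argument of Campi and Schachermayer [4]. Part (b) is a form of convex compactness (cf. Žitković [19]).

**Lemma 2** *Let $\mathcal I_C=\{M\in\mathcal I:\mathbb EM_T\le C\}$.*

*(a) Every sequence in $\mathcal I_C$ has forward convex combinations converging to an element of $\mathcal I_C$.*

*(b) Let $\mathcal S$ be a nonempty family of nonempty, convex, sequentially closed subsets of $\mathcal I_C$. Suppose that every countable intersection of members of $\mathcal S$ contains a member of $\mathcal S$. Then $\bigcap\mathcal S\ne\emptyset$.*

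**Proof.** (a) Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations converging almost everywhere in $[0,\infty]$ [5, Lemma A1.1]. Apply this to the measure on $\mathcal O$ given by $\rho_1=\sum2^{-k}\delta_{r_k}$, where $\{r_k\}$ is dense in $(0,T]$ and contains $T$.

The upper limit $M$ of the new sequence lies in $\mathcal I_C$ by Fatou's lemma. By monotonicity, the sequence converges at all continuity times of $M$, and it converges at $T$. The remaining times are jump times of the adapted càdlàg process $(M_{t+})$, so they are exhausted by stopping times $\tau_k$. A second application, with $\sum2^{-k}\delta_{\tau_k}$, gives convergence at these times too.

(b) We first show that for every random measure $\rho$ there is $M^\rho\in\bigcup\mathcal S$ such that each $S\in\mathcal S$ contains a process equal to $M^\rho$ $\rho$-a.e.

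By (a) and bounded convergence, the concave functional $\langle\rho,1-e^{-M}\rangle$ attains its maximum $v(S)$ on each $S$. By strict concavity the maximizer is unique $\rho$-a.e. The intersection property implies that $\inf_Sv(S)$ is attained, say at $S_0$. Let $M^\rho$ be a maximizer on $S_0$. Given $S$, choose $S'\subseteq S\cap S_0$ in $\mathcal S$. Then $v(S')=v(S_0)$, so a maximizer on $S'$ equals $M^\rho$ $\rho$-a.e., as claimed.

Take $\rho=\rho_1$. The sets $S^1=\{M\in S:M=M^{\rho_1}\ \rho_1\text{-a.e.}\}$ again satisfy the hypotheses. All their elements coincide except at the discontinuity times $\tau_k$ of $M^{\rho_1}$ in $(0,T)$. Apply the claim to this new family, with $\rho=\sum2^{-k}\delta_{\tau_k}$. The resulting process is indistinguishable from an element of every $S^1$. ∎

The next lemma rests on a consequence of Kellerer's theorem [11], stated in [3, Proposition 2.1]. Let $\alpha,\beta$ be Borel probability measures on Polish spaces $E_1,E_2$, and let $\Gamma\subseteq E_1\times E_2$ be Borel. Then either $\Gamma\subseteq(N_1\times E_2)\cup(E_1\times N_2)$ for Borel null sets $N_1,N_2$, or some coupling of $\alpha$ and $\beta$ charges $\Gamma$. A different filtered version of this dichotomy is used in [2].

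**Lemma 3** *Let $D\in\mathcal O$. Suppose that no nonzero random measure $\mu$ carried by $D$ satisfies $\mu\le H$ on $\mathcal P$. Then, up to an evanescent set, $D$ is contained in some $G\in\mathcal P$ with $\langle H,1_G\rangle=0$.*

**Proof.** We may assume $H\neq0$. We begin with a reduction to countably generated $\sigma$-algebras. Below, $r$ ranges over the rationals in $[0,T)$.

Choose a countable algebra $\mathcal A_0$ of events such that $D$ and $c$ are $\sigma(\mathcal A_0)\otimes\mathcal B((0,T])$-measurable. Given $\mathcal A_n$, fix versions of $\mathbb P(B|\mathcal G_r)$ for all $B\in\mathcal A_n$ and all $r$. Choose a countable algebra $\mathcal A_{n+1}\supseteq\mathcal A_n$ such that these versions are $\sigma(\mathcal A_{n+1})$-measurable. Let $\mathcal F'=\sigma(\bigcup\mathcal A_n)$, and let $\mathcal G_r'\subseteq\mathcal G_r\cap\mathcal F'$ be generated by all the chosen versions with index $r$. A monotone class argument gives

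$$
\mathbb E(Y|\mathcal G_r)=\mathbb E(Y|\mathcal G'_r)\qquad\text{for }Y\in L^1(\mathcal F'). \tag{10}
$$

Write $\mathcal F'=\sigma(\xi)$ for a real random variable $\xi$. Then $\mathcal G'_r=\sigma(g_r(\xi))$ and $D=\{(\omega,t):(\xi(\omega),t)\in D_0\}$, with $g_r$ and $D_0$ Borel. Define

$$
f(x,t)=\big(t,(g_r(x)1_{\{r<t\}})_r\big)\in E:=(0,T]\times\mathbb R^{\mathbb N}.
$$

The process $f(\xi,t)$ is $\mathcal P$-measurable. Let $t(y)$ denote the first coordinate of $y\in E$, and consider the Borel set

$$
\Gamma=\{(x,y):(x,t(y))\in D_0,\ y=f(x,t(y))\}.
$$

Let $\alpha$ be the law of $\xi$, and let $\beta$ be the image of $\mathbb P(d\omega)H(\omega,dt)$ under $f(\xi,t)$. Apply the dichotomy after normalizing $\beta$. In its first case, $G=\{f(\xi,t)\in N_2\}$ has the required properties.

In the second case, restriction and scaling give a nonzero measure on $\Gamma$ with marginals at most $\alpha$ and $\beta$. Disintegrate it as $\alpha(dx)k(x,dy)$, and let $\tilde\mu(\omega,\cdot)$ be the image of $k(\xi(\omega),\cdot)$ under $y\mapsto t(y)$. This kernel is $\mathcal F'$-measurable and carried by $D$. For Borel $\varphi\ge0$,

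$$
\mathbb E\int\varphi(f(\xi,t))\,\tilde\mu(dt)\le\int\varphi\,d\beta=\mathbb E\int\varphi(f(\xi,t))\,H(dt).
$$

In particular, $\mathbb E\big[1_B(H-\tilde\mu)(r,s]\big]\ge0$ for $r<s\le T$ and $B\in\mathcal G_r'$. By (10) this holds for all $B\in\mathcal G_r$. Finite disjoint unions of the sets $B\times(r,s]$, with $s$ rational or equal to $T$, form an algebra generating $\mathcal P$. Hence the measure $\mathbb P(d\omega)\tilde\mu(\omega,dt)$ is dominated by $H$ on $\mathcal P$. Its restriction to $\mathcal O$ is a nonzero random measure carried by $D$, contrary to the hypothesis. ∎

**Theorem 1** *Suppose that (4) and (5) hold. Then for every real optional $X$ with $\langle H,|X|\rangle<\infty$,*

$$
\mathcal U(X)=\inf\{\langle\mu,X\rangle:\ \mu\in\mathcal M,\ \langle\mu,|X|\rangle<\infty\}. \tag{11}
$$

*If this value is not $-\infty$, an optimal plan exists.*

**Proof.** Let $v\le\langle H,X\rangle$ be the infimum in (11). By Lemma 1 it suffices to find a feasible plan with $J\ge v$ when $v>-\infty$. If $H=0$, the plan $(-\infty,0)$ will do, so assume $\bar h=\langle H,1\rangle>0$. Put $w=1+|X|$. Throughout, $m$ denotes a random measure with $m\ge H$.

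*Step 1: a closure property.* Suppose that $|Z^n|\le Cw$ and $Z^n\to Z$ $m$-a.e. Let $(A^n,M^n)$ be plans with $A^n-M^n\le Z^n$ $m$-a.e. and $J(A^n,M^n)\ge a$. By (6),

$$
\langle H,Z^n-A^n+M^n\rangle+\mathbb E\int p\,dM^n\le\langle H,Z^n\rangle-a. \tag{12}
$$

Both terms on the left are nonnegative. By (5), $\mathbb EM^n_T$ is therefore bounded.

Suppose in addition that $M^n\to M$. Put $A=\limsup A^n$, redefined as $-\infty$ on the $m$-null set in $\mathcal P$ where it equals $+\infty$. Then

$$
Z-A+M=\liminf(Z^n-A^n+M^n)\ge0\qquad m\text{-a.e.}
$$

Fatou's lemma gives (12) for $(Z,A,M)$. Hence $(A,M)$ is a plan with $A-M\le Z$ $m$-a.e. and $J(A,M)\ge a$.

*Step 2: duality for a fixed $m$.* Identify $wL^\infty(\mathcal O,m)$ with $L^\infty(\mathcal O,m)$ through division by $w$. Let $\mathcal C_m$ consist of those $Z$ in this space for which some plan has $A-M\le Z$ $m$-a.e. and $J(A,M)\ge0$.

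This is a convex cone. By Step 1 and Lemma 2(a), it contains the a.e. limits of its bounded sequences. A convex subset of $L^\infty$ with this property is weak* closed, by the Krein–Šmulian theorem (see [9, Appendix A]).

We claim that $X-v/\bar h\in\mathcal C_m$. If not, separation gives a signed measure $\mu\ll m$ on $\mathcal O$ which integrates $w$ and satisfies

$$
\langle\mu,X-v/\bar h\rangle<0\le\langle\mu,Z\rangle\qquad\text{for all }Z\in\mathcal C_m .
$$

The cone contains all $Z\ge0$. Thus $\mu$ is a nonzero random measure, and we normalize it by $\langle\mu,1\rangle=\bar h$. For bounded $\mathcal P$-measurable $A$ and stopping times $\tau$, the cone also contains

$$
\pm\big(A-\langle H,A\rangle/\bar h\big)\qquad\text{and}\qquad \mathbb Eq_\tau/\bar h-1_{[\tau,T]} .
$$

These elements give (8) and (9). So $\mu\in\mathcal M$ and $\langle\mu,X\rangle<v$, a contradiction.

*Step 3: one shortfall process for all $m$.* Let $S_m$ be the set of $M\in\mathcal I$ for which there is a plan $(A,M)$ with $A-M\le X$ $m$-a.e. and $J(A,M)\ge v$. It is convex, nonempty by Step 2, and sequentially closed by Step 1. Its elements satisfy $\delta\,\mathbb EM_T\le\langle H,X\rangle-v$.

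Given a sequence $m_k$, put $m=H+\sum\varepsilon_km_k$ with sufficiently small $\varepsilon_k>0$. Then $S_m\subseteq\bigcap_kS_{m_k}$. By Lemma 2(b), some $M$ belongs to every $S_m$. Fix it.

*Step 4: one commitment process for all $m$.* Let $A^m$ be the $m$-essential supremum of all $\mathcal P$-measurable $A$ with $A\le X+M$ $m$-a.e. It is the supremum of countably many of them. It therefore satisfies the same inequality, and it can be chosen $\mathcal P$-measurable and everywhere less than $+\infty$. Since $M\in S_m$,

$$
v+\mathbb E\int q\,dM\le\langle H,A^m\rangle\le\langle H,X+M\rangle .
$$

If $m\ll m'$, then $A^{m'}\le A^m$ $m$-a.e. Combining a minimizing sequence as in Step 3, we see that $\inf_m\langle H,A^m\rangle$ is attained at some $m_0$. Put $A=A^{m_0}$ and $D=\{A>X+M\}$.

Let $\mu$ be a random measure carried by $D$ with $\mu\le H$ on $\mathcal P$. By minimality, $A^{m_0+\mu}=A$ $H$-a.e. Both processes are $\mathcal P$-measurable, so they also agree $\mu$-a.e. Therefore $A\le X+M$ $\mu$-a.e., which forces $\mu=0$.

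Lemma 3 now gives an $H$-null set $G\in\mathcal P$ containing $D$. Redefine $A=-\infty$ on $G$. The plan $(A,M)$ is then feasible, and $J(A,M)\ge v$. ∎

For càdlàg incomes we can drop the margin and obtain optimal multipliers, provided that these may also charge left limits. Let $\widehat{\mathcal M}$ be the set of pairs $(\mu,\mu')$ of random measures such that

$$
\mathbb E\big(\mu[\sigma,T]+\mu'(\sigma,T]\big)=\mathbb Ec_\sigma\quad\text{for all }\mathbb G\text{-predictable times }\sigma, \tag{13}
$$

$$
\mathbb E\big(\mu[\tau,T]+\mu'(\tau,T]\big)\le\mathbb Eq_\tau\quad\text{for all stopping times }\tau . \tag{14}
$$

The optional projection $\lambda$ of $\mu[t,T]+\mu'(t,T]$ is again a supermartingale with $0\le\lambda\le q$. It has the same $\mathbb G$-predictable projection as $c$.

**Theorem 2** *Suppose that (4) holds. Let $X$ be adapted and càdlàg on $[0,T]$, with $\mathbb E\sup_t|X_t|<\infty$. Then $\mathcal U(X)$ is finite and*

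$$
\mathcal U(X)=\min_{(\mu,\mu')\in\widehat{\mathcal M}}\big\{\langle\mu,X\rangle+\langle\mu',X_-\rangle\big\}. \tag{15}
$$

*A feasible plan is optimal if and only if some $(\mu,\mu')\in\widehat{\mathcal M}$ satisfies*

$$
\langle\mu,K\rangle=0,\qquad\langle\mu',X_--A+M_-\rangle=0,\qquad\langle\mu,M\rangle+\langle\mu',M_-\rangle=\mathbb E\int q\,dM. \tag{16}
$$

**Proof.** Take $(\mu,\mu')\in\widehat{\mathcal M}$ and write $\ell(Z)=\langle\mu,Z\rangle+\langle\mu',Z_-\rangle$. Since $\{M_->u\}=(\inf L_u,T]$, the proof of Lemma 1 gives $\ell(M)\le\mathbb E\int q\,dM$ for $M\in\mathcal I$. Taking for $M$ the running supremum of $|X|$ shows that $\ell(|X|)<\infty$.

Apply (13) to the time $r+1/n$ restricted to $B\in\mathcal G_r$, and let $n\to\infty$. This shows that $\mu+\mu'=H$ on the sets $B\times(r,T]$, and hence on $\mathcal P$. Comparison with (13) then shows that $\mu'$ charges the graph of no $\mathbb G$-predictable time.

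Let $(A,M)$ be feasible. The process $\bar A_t=\limsup_{s\uparrow t,\,s<t}A_s$ is $\mathcal P$-measurable [7, IV.90], and $\bar A\le X_-+M_-$. If $A_t>a>\bar A_t$ with $a$ rational, then $t$ is isolated from the left in $\{s:A_s>a\}$. Thus $\{A>\bar A\}$ has countable sections. A predictable set with countable sections is, up to evanescence, a countable union of graphs of predictable times [6, Ch. VI]. Consequently $A\le X_-+M_-$ $\mu'$-a.e., and all three terms on the right of

$$
\ell(X)-J(A,M)=\langle\mu,K\rangle+\langle\mu',X_--A+M_-\rangle+\Big(\mathbb E\int q\,dM-\ell(M)\Big) \tag{17}
$$

are nonnegative. In particular, $\mathcal U(X)\le\ell(X)$.

Now let $\mathcal D$ be the space of adapted càdlàg processes $Z$ with $\|Z\|=\mathbb E\sup_t|Z_t|<\infty$. The plan $(0,\sup_{s\le\cdot}|Z_s|)$ and identity (6) give

$$
-\|q\|\,\|Z\|\le\mathcal U(Z)\le\langle H,Z\rangle .
$$

So $\mathcal U$ is finite on $\mathcal D$. It is also superadditive and positively homogeneous. By the Hahn–Banach theorem there is a linear functional $\ell\ge\mathcal U$ with $\ell(X)=\mathcal U(X)$. It is positive and satisfies $|\ell(Z)|\le\|q\|\,\|Z\|$.

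Every positive continuous linear functional on $\mathcal D$ has the form

$$
\ell(Z)=\mathbb E[\chi Z_0]+\langle\mu,Z\rangle+\langle\mu',Z_-\rangle ,
$$

with an integrable $\chi\ge0$ and random measures $\mu,\mu'$ [7, VII.2–4].

If $Z\in\mathcal D$ is $\mathcal P$-measurable, the plans $(\pm Z,0)$ show that $\ell(Z)=\langle H,Z\rangle$. Taking $Z=1_{[0,\varepsilon)}$ and letting $\varepsilon\downarrow0$ gives $\chi=0$. Taking $Z=1_{[\sigma,T]}$ gives (13). Finally, $(0,1_{[\tau,T]})$ is feasible for $-1_{[\tau,T]}$, which gives (14). This proves (15), and (16) follows from (15) and (17). ∎

To recover [17], take $\mathcal G_t=\mathcal F_t=\mathcal F_{\lfloor t\rfloor}$, $X_t=\sum_{s\le t}I_s$, $c_t=c_{\lceil t\rceil}$ and $q_t=q_{\lceil t\rceil}$. A discrete plan extends to a step function. Conversely, a plan modified as in (7) can be sampled at the integers. The two optimal values therefore agree.

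In this case $\mu+\mu'$ is carried by the integers, which $\mu'$ does not charge. So $\mu'=0$, and (13)–(14) become (2). Conditions (16) become the complementary slackness conditions $K_t\mu_t=0$ and $m_t(q_t-\lambda_t)=0$ of [17].

## 4 Commitments without delay

In this section $c$ and $q$ are deterministic and $\mathbb G=\mathbb F$. Let $\mathcal T$ be the set of atoms of $H$, and let $H^c$ be its continuous part. Put

$$
h_t=H\{t\},\qquad\kappa_t=p_t+h_t,\qquad\text{and}\qquad\beta_t=h_t/\kappa_t\ \text{ for }t\in\mathcal T .
$$

The interval $(\tau,T]$ is now in $\mathcal P$ for every stopping time $\tau$. Under (8), condition (9) therefore reduces to $\mathbb E\mu\{\tau\}\le\mathbb E\kappa_\tau$. Hence

$$
\mathcal M=\{\mu:\ \mu=H\text{ on }\mathcal P,\ \ \mu\{t\}\le\kappa_t\text{ for all }t\}. \tag{18}
$$

Let $X$ be adapted and càdlàg, and let $Y=X_--X$ denote its instantaneous loss. Take the compensator of the point measure of positive losses occurring outside $\mathcal T$ [10, Theorem II.1.8], and form its Lebesgue decomposition in time with respect to $H^c$. This gives a predictable $H$-null set $G$, disjoint from $\Omega\times\mathcal T$, and a predictable kernel $n_t(dy)$ on $(0,\infty)$ such that

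$$
\mathbb E\sum_{t\notin\mathcal T,\ Y_t>0}g_t(Y_t)=\mathbb E\int\!\!\int g_t(y)\,n_t(dy)\,H^c(dt) \tag{19}
$$

for all predictable $g\ge0$ vanishing on $G$. We take $n=0$ on $G$ and at the times in $\mathcal T$. For each $y>0$ a path has only finitely many losses exceeding $y$. We may therefore also assume that $\bar n_t(y)=n_t((y,\infty))$ is finite for $y>0$.

**Theorem 3** *Let $c,q$ be deterministic and satisfy (4) and (5), and let $\mathbb G=\mathbb F$. Then every adapted càdlàg $X$ with $\langle H,|X|\rangle<\infty$ satisfies*

$$
\mathcal R(X)=\sum_{t\in\mathcal T}h_t\,\mathbb E\big[X_t-\mathrm{CV@R}_{\beta_t}(X_t|\mathcal F_{t-})\big]+\mathbb E\int\!\!\int_0^\infty\min\{1,\,p_t\bar n_t(y)\}\,dy\,H^c(dt), \tag{20}
$$

*where both sides may be infinite.*

**Proof.** Denote the right side by $\varrho$. Define the finite predictable process

$$
b_t=\inf\{y\ge0:p_t\bar n_t(y)\le1\}.
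$$

Then

$$
b_t+p_t\int(y-b_t)^+\,n_t(dy)=\int_0^\infty\min\{1,p_t\bar n_t(y)\}\,dy. \tag{21}
$$

For $t\in\mathcal T$, let $V_t$ be a conditional $\beta_t$-quantile of $X_t$ given $\mathcal F_{t-}$; note that $0<\beta_t<1$. Put $V=-\infty$ on $G$ and $V=X_--b$ elsewhere. The process $V$ is predictable. For $t\in\mathcal T$, the quantile attains the supremum in the definition of CV@R, so

$$
\mathbb E\big[h_t(X_t-V_t)^++p_t(X_t-V_t)^-\big]=h_t\,\mathbb E\big[X_t-\mathrm{CV@R}_{\beta_t}(X_t|\mathcal F_{t-})\big].
$$

Combine this with (19), (21) and the fact that $X=X_-$ $H^c$-a.e. The result is

$$
\langle H,(X-V)^+\rangle+\mathbb E\sum_tp_t(X_t-V_t)^-=\varrho .
$$

If $\varrho<\infty$, it follows that

$$
M_t=\sum_{s\le t}(X_s-V_s)^-,\qquad A=V+M_- \tag{22}
$$

is a feasible plan, with $K=(X-V)^+$. By (6), $\mathcal R(X)\le\varrho$.

For the converse we construct a multiplier. Put $\theta=1_{\{X<V\}}+\gamma1_{\{X=V\}}$, where the predictable process $\gamma$, with values in $[0,1]$, is chosen as follows.

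- For $t\in\mathcal T$, require $\mathbb E(\theta_t|\mathcal F_{t-})=\beta_t$.
- For $t\notin\mathcal T$, write $\phi_t=p_t\big(\bar n_t(b_t)+\gamma_tn_t\{b_t\}\big)$. Take $\gamma_t=0$ if $b_t=0$, and require $\phi_t=1$ if $b_t>0$.

The definitions of $V$ and $b$ make these choices possible, and they give $0\le\phi\le1$ and $\phi b=b$. By (18) and (19),

$$
\mu=\sum_t\kappa_t\theta_t\delta_t+(1-\phi)H^c
$$

belongs to $\mathcal M$.

Outside $\mathcal T$ we have $X\le X_-$ $\mu$-a.e., and $X_-$ is predictable. At $t\in\mathcal T$, given $\mathcal F_{t-}$, the variable $\theta_t$ is a nonincreasing function of $X_t$. These two facts imply $\langle\mu,X^+\rangle\le\langle H,X^+\rangle<\infty$, so we may compute $\langle\mu,X\rangle$ piece by piece.

An atom $t\in\mathcal T$ contributes

$$
\kappa_t\,\mathbb E[\theta_tX_t]=h_t\,\mathbb E\,\mathrm{CV@R}_{\beta_t}(X_t|\mathcal F_{t-}).
$$

By (8) and (19), the complement of $\mathcal T$ contributes

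$$
\langle H^c,X\rangle-\mathbb E\int\Big(\phi_tb_t+p_t\int(y-b_t)^+n_t(dy)\Big)H^c(dt).
$$

Hence $\langle\mu,X\rangle=\langle H,X\rangle-\varrho$, and Lemma 1 gives $\mathcal R(X)\ge\varrho$. ∎

When the risk is finite, (22) is an optimal plan. Outside $\mathcal T$ and $G$ it holds the smallest reserve $b_t$ such that larger losses arrive at rate at most $1/p_t$ per unit of $H^c$. Continuous fluctuations and upward jumps outside $\mathcal T$ carry no risk.

For $H^c=0$, formula (20) extends (3). Its second term resembles the jump-CV@R deviation that Pistorius and Stadje define on a Brownian–Poisson space [18, Example 2.8]. Here such a term is derived from the planning problem, on an arbitrary filtration.

## 5 Income risk and terminal wealth

We now ask how large the risk can be when only the distribution of total income is known. Throughout this section, $c$ and $q$ are deterministic and satisfy (4) and (5). We keep the notation $\mathcal T,\kappa,\beta$.

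The income $X$ will be a càdlàg martingale. For $\mathbb G=\mathbb F$, adding a predictable income does not change $\mathcal R$. In the model of [17], every stream can therefore be replaced by the martingale with increments $I_t-\mathbb E(I_t|\mathcal F_{t-1})$.

Write $X=X'-X''$, where $X'$ and $X''$ are the martingales closed by $X_T^+$ and $X_T^-$. For a random measure $\mu$ with total mass $\bar\mu=\mu(0,T]$, optional projection gives

$$
\langle\mu,X'\rangle=\mathbb E[X_T^+\bar\mu],\qquad\langle\mu,X''\rangle=\mathbb E[X_T^-\bar\mu]. \tag{23}
$$

We thus need the most dispersed total mass of a multiplier.

Let $\Pi$ consist of the points of a Poisson process with intensity $H^c(dt)/p_t$, together with each $t\in\mathcal T$ included independently with probability $\beta_t$. Its expected cardinality is at most $c_{0+}/\delta$. The measure $N=\sum_{t\in\Pi}\kappa_t\delta_t$ has independent increments and mean $H$. Put $\bar N=N(0,T]$.

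The following comparison uses the forward–backward interpolation of Klein, Ma and Privault [12].

**Lemma 4** *If $\mathbb G=\mathbb F$ and $\mu\in\mathcal M$, then $\bar\mu$ is dominated by $\bar N$ in convex order.*

**Proof.** Take $N$ independent of $\mathcal F_T$, on a product space. It suffices to consider convex $C^1$ functions $f$ with bounded derivative. Put

$$
Z_t=\mu(0,t]+N(t,T],\qquad W_t=\mu(0,t)+N(t,T],\qquad g_t=\frac{f(W_t+\kappa_t)-f(W_t)}{\kappa_t}.
$$

Then $Z_t=W_t+\mu\{t\}$ and $Z_{t-}=W_t+N\{t\}$. By convexity and (18), and because $N\{t\}\in\{0,\kappa_t\}$,

$$
f'(W_t)\le g_t,\qquad f(Z_t)-f(W_t)\le g_t\,\mu\{t\},\qquad f(Z_{t-})-f(W_t)=g_t\,N\{t\}.
$$

The change of variables formula for paths of finite variation now gives

$$
f(\bar\mu)-f(\bar N)=f(Z_T)-f(Z_0)\le\int g\,d\mu-\int g\,dN .
$$

For fixed $N$, the process $g$ is bounded and predictable, so $\mathbb E\int g\,d\mu=\mathbb E\int g\,dH$. For fixed $\mu$, the variable $g_t$ depends on $N$ only through $N(t,T]$. Mecke's formula for the Poisson points and independence for the points of $\mathcal T$ give $\mathbb E\int g\,dN=\mathbb E\int g\,dH$. Thus $\mathbb Ef(\bar\mu)\le\mathbb Ef(\bar N)$. ∎

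We denote the quantile function of a random variable $S$ by $Q_S$.

**Theorem 4** *Let $c,q$ be deterministic and satisfy (4) and (5), and let $S$ be an integrable random variable. If $\mathbb G=\mathbb F$, then every càdlàg martingale $X$ with $X_T$ distributed as $S$ satisfies*

$$
\mathcal U(X)\ge\int_0^1Q_S(u)\,Q_{\bar N}(1-u)\,du. \tag{24}
$$

*For every such $S$, equality holds for some martingale on some filtered space. This includes the case in which the integral is $-\infty$.*

**Proof.** By Chebyshev's integral inequality, the positive part of the integrand has integral at most $\mathbb ES^+\,\mathbb E\bar N<\infty$. To prove (24), we may assume that the negative part is integrable too.

Let $\mu\in\mathcal M$. The Hardy–Littlewood inequalities and Lemma 4 give

$$
\mathbb E[X_T^-\bar\mu]\le\int_0^1Q_S(u)^-Q_{\bar\mu}(1-u)\,du\le\int_0^1Q_S(u)^-Q_{\bar N}(1-u)\,du,
$$

$$
\mathbb E[X_T^+\bar\mu]\ge\int_0^1Q_S(u)^+Q_{\bar\mu}(1-u)\,du\ge\int_0^1Q_S(u)^+Q_{\bar N}(1-u)\,du .
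$$

Here we used that $Q_S^-$ is nonincreasing and $Q_S^+$ is nondecreasing. Now (24) follows from (23) and Theorem 1.

For equality, take a space carrying $N$ and a uniform variable $\zeta$ with $\bar N=Q_{\bar N}(1-\zeta)$. Use the completed natural filtration of $N$ before $T$, and reveal everything at $T$. Then $N\in\mathcal M$ by (18). For $X_t=\mathbb E(Q_S(\zeta)|\mathcal F_t)$, formula (23) shows that $\langle N,X\rangle$ equals the right side of (24). Lemma 1 gives the reverse inequality. ∎

For example, let $H$ be nonzero and nonatomic, and let $p$ be constant. Let $\pi_k$ be the probability that a Poisson variable with mean $c_{0+}/p$ is at least $k$. Then (24) reads

$$
\mathcal U(X)\ge p\sum_{k\ge1}\pi_k\,\mathrm{CV@R}_{\pi_k}(X_T).
$$

With finitely many periods, integrable incomes always have finite risk [17, Theorem 3]. In continuous time more is needed, and the exact condition changes as soon as there is a delay. For $x\ge e^e$ put

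$$
\psi_0(x)=\frac{\log x}{\log\log x},\qquad\psi_\Delta(x)=\log x\quad(\Delta>0),
$$

and give both functions their value at $e^e$ for $x<e^e$.

**Theorem 5** *Let $c,q$ be deterministic and satisfy (4) and (5), and suppose that $H^c\ne0$. Fix a delay $\Delta\ge0$ and an integrable random variable $S$. The following are equivalent.*

*(i) On every filtered space, with $\mathcal G_t=\mathcal F_{(t-\Delta)^+}$, every càdlàg martingale with $X_T$ distributed as $S$ has finite risk.*

*(ii) $\mathbb E\big[S^-\psi_\Delta(S^-)\big]<\infty$.*

**Proof.** Write $\psi=\psi_\Delta$ and $s(u)=Q_S(u)^-$. Condition (ii) is equivalent to

$$
\int_0^1s(u)\,\psi(1/u)\,du<\infty. \tag{25}
$$

To see this, note that $\psi$ is nondecreasing and $\psi(x^2)\le2\psi(x)$. Since $s(u)\le\mathbb ES^-/u\le u^{-2}$ for small $u$, (25) implies (ii). Conversely, $\psi(1/u)\le2\psi(s(u))$ where $s(u)\ge u^{-1/2}$. Elsewhere the integrand in (25) is at most the integrable function $u^{-1/2}\psi(1/u)$.

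*The case $\Delta=0$.* Put $a=\int dH^c/p>0$. The number $|\Pi|$ of points satisfies

$$
\delta|\Pi|\le\bar N\le\|q\|\,|\Pi|,\qquad e^{-a}\frac{a^k}{k!}\le\mathbb P(|\Pi|\ge k)\le\frac{(\mathbb E|\Pi|)^k}{k!}.
$$

By Stirling's formula, $Q_{\bar N}(1-u)/\psi_0(1/u)$ stays between two positive constants as $u\downarrow0$. Theorem 4 shows that (i) is equivalent to (25).

*The case $\Delta>0$: sufficiency.* We use the classical estimate for increasing processes with bounded potential (cf. [7, Ch. VI]). Let $\mu\in\mathcal M$ and $x>0$. Applying (9) to $\tau=\inf\{t:\mu(0,t]>x\}$ gives

$$
\mathbb E(\bar\mu-x)^+\le\|q\|\,\mathbb P(\bar\mu>x).
$$

Integrating this differential inequality yields $\mathbb E(\bar\mu-x)^+\le\|q\|e^{-x/\|q\|}$. So $\bar\mu$ is dominated in increasing convex order by an exponential variable with mean $\|q\|$. By (23), the Hardy–Littlewood inequality and Theorem 1,

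$$
\mathcal U(X)\ge-\|q\|\int_0^1s(u)\log(1/u)\,du .
$$

This bound holds for every subfiltration $\mathbb G$, and it is finite under (25).

*The case $\Delta>0$: necessity.* Choose an interval $(r,r']$ of length at most $\Delta$ that is charged by $H^c$. Let $H'\le H$ be a multiple of the restriction of $H^c$ to this interval, with total mass $a\in(0,\delta]$. Let $\tau$ have distribution $H'/a$, and let $\mathbb F$ be the completed natural filtration of $1_{[\tau,T]}$. Put

$$
\Sigma(t)=\mathbb P(\tau\ge t),\qquad\tilde\mu(dt)=\frac{1_{\{t\le\tau\}}}{\Sigma(t)}\,H'(dt),\qquad\mu=H-H'+\tilde\mu .
$$

The $\sigma$-algebra $\mathcal G_t$ is trivial for $t\le r'$, and $\tilde\mu$ has mean $H'$. So (8) holds. Moreover, $\tilde\mu/a$ is the continuous $\mathbb F$-compensator of $\delta_\tau$. For every stopping time $\sigma$ we therefore have

$$
\mathbb E\tilde\mu[\sigma,T]=a\,\mathbb P(\sigma<\tau)\le\delta\,\mathbb P(\sigma<\infty),
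$$

which gives (9). Thus $\mu\in\mathcal M$.

The variable $\zeta=\Sigma(\tau)$ is uniform, and $\bar\mu=c_{0+}-a+a\log(1/\zeta)$. Let $X$ be the martingale closed by $Q_S(\zeta)$. By (23) and Chebyshev's integral inequality, $\langle\mu,X'\rangle<\infty$. If (25) fails, then $\langle\mu,X''\rangle=\infty$, and so $\langle\mu,X^-\rangle=\infty$. By Lemma 1 there is no feasible plan, and the risk is infinite. ∎

## 6 Examples

In Examples 1–3 we take $T=1$, $c_t=1-t$ and a constant $p$. Then $H$ is Lebesgue measure.

**Example 1** A unit loss occurs at a uniform time $\tau$, so that $X=-1_{[\tau,1]}$. Let $\mathbb G=\mathbb F$ and $0<p\le1$. If $\mathbb F$ is generated by $X$, then $n_t=1_{\{t\le\tau\}}\delta_1/(1-t)$, and Theorem 3 gives

$$
\mathcal R(X)=\int_0^1\min\{1-t,p\}\,dt=p-\frac{p^2}{2}.
$$

If $\tau$ is known from the start, its graph is a predictable $H$-null set, and $\mathcal R(X)=0$. The two incomes have the same distribution as processes.

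**Example 2** Let $\mathbb G=\mathbb F$ be generated by independent standard Poisson processes $P^1,P^2,\dots$. Let $D$ be the set of all their jump times, and take $X=-1_D$ and $p=0$.

By (18), every $\mu\in\mathcal M$ is continuous, hence predictable, hence equal to $H$. The right side of (11) is therefore $0$.

For a feasible plan, $V=A-M_-$ is predictable and $M-M_-\ge(V+1)^+$ on $D$. Thus

$$
\infty>\mathbb EM_1\ge\sum_{k=1}^\infty\mathbb E\int_0^1(V_t+1)^+\,dP^k_t=\sum_{k=1}^\infty\mathbb E\int_0^1(V_t+1)^+\,dt .
$$

It follows that $V\le-1$ $H$-a.e., so $J(A,M)=\langle H,V\rangle\le-1$. The plan $(-1,0)$ attains this value. There is thus a duality gap for a bounded income, and the margin cannot be omitted from Theorem 1.

Now take $p=1$. Let $X=-(1-1/k)$ at the jumps of $P^k$, and $X=0$ elsewhere. Each $dP^k$ belongs to $\mathcal M$, so $\mathcal U(X)=-1$. Since $X>-1$ everywhere, the infimum in (11) is not attained.

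**Example 3** Let $\tau$ be uniform and $\mathcal F_0$-measurable, let $\mathbb G$ be trivial, and let $p=1$. Put $X_t=-(1-\tau+t)1_{\{t<\tau\}}$.

The pair $(0,\delta_\tau)$ belongs to $\widehat{\mathcal M}$ and has value $\mathbb EX_{\tau-}=-1$. The plan $(-1,0)$ is feasible, so $\mathcal U(X)=-1$. Since $X>-1$ everywhere, no pair with $\mu'=0$ attains this value. Left limits are therefore needed in (15), even for bounded càdlàg incomes and prices with a margin.

**Example 4** Consider one period with trivial $\mathcal F_0$, $c_1=q_1=1$, and an integrable income $I_1$ that is unbounded above. The best plan with commitment $a$ has value $\mathbb E\min(a,I_1)$. The supremum $\mathbb EI_1$ is not attained. Without a margin, an optimal plan may thus fail to exist in Theorem 2, already in discrete time.

## References

[1] P. Bank and H. Kauppila, Convex duality for stochastic singular control problems, *Ann. Appl. Probab.* 27 (2017).

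[2] M. Beiglböck, A. M. G. Cox and M. Huesmann, Optimal transport and Skorokhod embedding, *Invent. Math.* 208 (2017).

[3] M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer, Optimal and better transport plans, *J. Funct. Anal.* 256 (2009).

[4] L. Campi and W. Schachermayer, A super-replication theorem in Kabanov's model of transaction costs, *Finance Stoch.* 10 (2006).

[5] F. Delbaen and W. Schachermayer, A general version of the fundamental theorem of asset pricing, *Math. Ann.* 300 (1994).

[6] C. Dellacherie, *Capacités et processus stochastiques*, Springer, 1972.

[7] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential* (Ch. I–IV) and *Probabilities and Potential B* (Ch. V–VIII), North-Holland, 1978 and 1982.

[8] A. Eichhorn and W. Römisch, Polyhedral risk measures in stochastic programming, *SIAM J. Optim.* 16 (2005), 69–95.

[9] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., de Gruyter, 2016.

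[10] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[11] H. G. Kellerer, Duality theorems for marginal problems, *Z. Wahrsch. Verw. Gebiete* 67 (1984).

[12] T. Klein, Y. Ma and N. Privault, Convex concentration inequalities and forward-backward stochastic calculus, *Electron. J. Probab.* 11 (2006).

[13] T. Pennanen and A.-P. Perkkiö, Convex integral functionals of regular processes, arXiv:1508.04609.

[14] T. Pennanen and A.-P. Perkkiö, Dual solutions in convex stochastic optimization, arXiv:2205.15825.

[15] A.-P. Perkkiö and E. Treviño-Aguilar, Convex integral functionals of càdlàg processes, arXiv:1812.04086.

[16] G. Ch. Pflug and W. Römisch, *Modeling, Measuring and Managing Risk*, World Scientific, 2007.

[17] G. Ch. Pflug and A. Ruszczyński, A risk measure for income streams, preprint. Theorem numbers refer to this version. See also Measuring risk for income streams, *Comput. Optim. Appl.* 32 (2005).

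[18] M. Pistorius and M. Stadje, On dynamic deviation measures and continuous-time portfolio optimisation, arXiv:1604.08037.

[19] G. Žitković, Convex compactness and its applications, *Math. Financ. Econ.* 3 (2010).
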